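# On the gain from one more cluster for Hölder fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $W_k^\star$ be the optimal $k$-means distortion of a random field. The gap $W_{k-1}^\star-W_k^\star$ enters the risk bounds of Cadre and Paris for Hölder fields, where it is left unevaluated. We find its exact asymptotics for Gaussian fields whose covariance eigenvalues vary regularly with index $-b<-1$, and for log-Lipschitz perturbations of their laws. The gap is equivalent to $(b-1)W_k^\star/(k\ln k)$. For Brownian motion, with or without a smooth bounded drift, this gives $2/(\pi^2k\ln^2k)$. We also prove that almost all optimal clusters have asymptotically the same probability and the same inertia, and that the rescaled margin between the two nearest centers has an exponential limit law.

*Index Terms* — $k$-means, Functional quantization, Gaussian fields, Voronoi cells, Rate-distortion theory.

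## 1 Introduction

Cadre and Paris (2012) bound the excess risk of $k$-means for unbounded data in a Hilbert space, and apply the bound to diffusions and fractional Brownian fields. Their constant involves the gap
$$\Delta_k=W_{k-1}^\star-W_k^\star$$
between the optimal distortions with $k-1$ and $k$ centers. The same quantity is what one inspects when choosing $k$ by looking for an elbow in the distortion curve. Their argument only needs $\Delta_k>0$. We ask how large $\Delta_k$ is for such fields.

The distortion itself is well understood. Its sharp asymptotics are due to Dereich (2003) and Luschgy and Pagès (2004) for Gaussian processes, and to Dereich (2008) for diffusions. For Brownian motion, $W_k^\star\sim2/(\pi^2\ln k)$. Such a formula determines sums of gaps over ranges like $[k,k^{1+\varepsilon}]$. It does not determine a single gap, and no convexity of $k\mapsto W_k^\star$ is available that would allow one to differentiate it.

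Individual gaps and clusters have mostly been studied in $\mathbb R^d$. Gersho (1979) conjectured that optimal cells contribute equally to the distortion, and Delattre et al (2004) obtained sharp local results for $d=1$. For a large class of densities on $\mathbb R^d$, Graf et al (2012) proved that $\Delta_k$ lies between two constant multiples of $k^{-1-2/d}$. The link between gaps and the size of optimal centers is developed in Pagès and Sagna (2012) and Junglen (2012). We know of no earlier asymptotic equivalent of $\Delta_k$ for a Gaussian law in dimension at least two, finite or infinite.

We show that in infinite dimension the formal differentiation gives the right answer, constant included, along the whole sequence of integers (Theorem 2.1). The proof compares the cost of deleting a center with the gain from inserting a randomly displaced copy of it. The two agree to first order because, for a typical observation, two competing centers cannot lie in negatively correlated directions. The same argument describes the optimal clusters (Theorem 2.2). Section 3 applies these results to Hölder fields. Section 4 contains the proofs, except for some a priori bounds which are in the Appendix.

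## 2 The distortion gap in Hilbert space

### 2.1 Optimal centers and water level

Let $\gamma$ be a centered Gaussian measure on a separable Hilbert space $(\mathscr H,\|.\|)$. Without loss of generality its support is $\mathscr H$. Its covariance then has an orthonormal eigenbasis $(e_j)$ with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$, and we write $x_j=\langle x,e_j\rangle$. We assume that
$$\lambda_j\sim\varphi(j),\quad\text{with }\varphi\text{ decreasing and regularly varying of index }-b<-1. \tag{2.1}$$
The observation $X$ has law $\mu=e^U\gamma$, where $U$ is a Borel function such that, for some $L\geq 0$,
$$|U(x+y)-U(x)|\le L|y|_\gamma\quad\text{whenever}\quad|y|_\gamma^2:=\sum_jy_j^2/\lambda_j<\infty. \tag{2.2}$$
The Gaussian case is $U=0$. Set
$$W_k^\star(\mu)=\inf_{\mathbf c\in\mathscr H^k}\mathbb E\min_{i\le k}\|X-c_i\|^2,\qquad\Delta_k=W_{k-1}^\star(\mu)-W_k^\star(\mu).$$

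For each $k\ge2$ we fix an arbitrary minimizer $(c_1,\dots,c_k)$, with open Voronoi cells $V_i$ and weights $p_i=\mu(V_i)$. Minimizers exist, their centers are distinct, $p_i>0$, and $c_i=\mathbb E[X\mid X\in V_i]$ (Luschgy and Pagès, 2002). Hyperplanes are null sets, so ties between distances can be ignored.

The *water level* $\theta=\theta_k$ of rate-distortion theory is defined by
$$\frac12\sum_j\ln^+(\lambda_j/\theta)=\ln k.$$
With it come the quantities
$$m=\#\{j:\lambda_j>\theta\},\qquad D=\sum_j\min(\lambda_j,\theta),\qquad S=\sum_{j\le m}(1-\theta/\lambda_j).$$
By regular variation, as $n\to\infty$,
$$\sum_{j\le n}\ln\frac{\lambda_j}{\lambda_n}\sim bn,\qquad\sum_{j>n}\lambda_j\sim\frac{n\lambda_n}{b-1},\qquad\sum_{j\le n}\frac{\lambda_n}{\lambda_j}\sim\frac n{b+1}. \tag{2.3}$$
Since $\lambda_{m+1}\le\theta<\lambda_m$, it follows that, as $k\to\infty$,
$$m\sim\frac2b\ln k,\qquad\theta\sim\Big(\frac b2\Big)^b\varphi(\ln k),\qquad D\sim\frac b{b-1}m\theta,\qquad S\sim\frac b{b+1}m. \tag{2.4}$$
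Theorem 2.2(a) of Luschgy and Pagès (2004) states that, under (2.1),
$$W_k^\star(\gamma)\sim\Big(\frac b2\Big)^{b-1}\frac b{b-1}\,\varphi(\ln k)\ln k,\quad\text{that is,}\quad W_k^\star(\gamma)\sim D. \tag{2.5}$$

### 2.2 The gap and the optimal clusters

**Theorem 2.1.** *Under* (2.1) *and* (2.2), *as $k\to\infty$,*
$$W_{k-1}^\star(\mu)-W_k^\star(\mu)\ \sim\ \frac{2\theta_k}k\ \sim\ (b-1)\,\frac{W_k^\star(\mu)}{k\ln k}.$$

In particular $\Delta_{k+1}/\Delta_k\to1$, so the distortion curve has no elbow at large $k$.

To describe the clusters, let $\rho(x)\le\rho'(x)$ be the two smallest of the distances $\|x-c_i\|$, and call $M=\rho'^2-\rho^2$ the *margin*. Put
$$w_i=\int_{V_i}\rho^2\,\mathrm d\mu,\qquad r_i=\int_{V_i}M\,\mathrm d\mu,\qquad I_k=\sup_{y\in\mathscr H}\int\big(\rho(x)^2-\|x-y\|^2\big)^+\mu(\mathrm dx).$$
Here $w_i$ is the inertia of the $i$-th cluster. When the other centers are kept fixed, $r_i$ is the cost of deleting $c_i$, and $I_k$ is the best gain from inserting one center. Hence
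$$\Delta_k\le\min_ir_i\qquad\text{and}\qquad I_k\le\Delta_{k+1}. \tag{2.6}$$

**Theorem 2.2.** *Under* (2.1) *and* (2.2), *the following hold as $k\to\infty$.*

*(i) The clusters have equal weights and inertias, in the sense that*
$$\frac1k\sum_{i=1}^k|kp_i-1|\to0\qquad\text{and}\qquad\frac1k\sum_{i=1}^k\Big|\frac{kw_i}{W_k^\star(\mu)}-1\Big|\to0.$$

*(ii) One has $\frac1k\sum_{i=1}^k|r_i/\Delta_k-1|\to0$ and $I_k\sim\Delta_{k+1}$.*

*(iii) The variable $M(X)/(2\theta_k)$ converges in law to the exponential distribution with mean one.*

Part (i) is an averaged form of Gersho's equal-inertia property. It also implies that $k^{-1}\sum_i\delta_{c_i}$ converges weakly to $\mu$, since $\sum_ip_i\delta_{c_i}$ does. By contrast, for a density $f$ on $\mathbb R^d$ the limit has density proportional to $f^{d/(d+2)}$ (Graf and Luschgy, 2000). Part (ii) says that, after deleting a typical center or inserting the best one, re-optimizing all the centers gains only $o(\Delta_k)$.

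## 3 The gap of Hölder fields

### 3.1 Explicit values

If $\lambda_j\sim\kappa j^{-b}$, Theorem 2.1 reads
$$\Delta_k\sim\frac{2\kappa}k\Big(\frac b{2\ln k}\Big)^b. \tag{3.1}$$

**Examples:**

1. *Fractional Brownian field.* Let $X$ be the centered Gaussian field on $[0,1]^s$ with $X(0)=0$ and $\mathbb E|X(t)-X(u)|^2=|t-u|^h$, where $0<h<2$. Its eigenvalues in $\mathbb L^2([0,1]^s)$ satisfy $\lambda_j\sim\kappa j^{-1-h/s}$ for some $\kappa>0$ (Birman and Solomyak, 1970; see also Nazarov and Nikitin, 2005). The relative gain from one more cluster therefore depends only on the Hölder exponent and the dimension:
$$\frac{W_{k-1}^\star(\mu)}{W_k^\star(\mu)}-1\sim\frac hs\cdot\frac1{k\ln k}.$$
For $s=1$, one has $\kappa=\Gamma(1+h)\sin(\pi h/2)/\pi^{1+h}$ (Luschgy and Pagès, 2004, Proposition 3.2).

2. *Diffusion with additive noise.* Let $\mathrm dX(t)=\beta(X(t))\mathrm dt+\mathrm dB(t)$ on $[0,1]$ with $X(0)=0$, where $B$ is a Brownian motion and $\beta,\beta',\beta''$ are bounded. Take for $\gamma$ the Wiener measure. By the Girsanov and Itô formulas, $\mu=e^U\gamma$ with
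$$U(x)=\int_0^{x(1)}\beta(z)\,\mathrm dz-\frac12\int_0^1(\beta^2+\beta')(x(t))\,\mathrm dt$$
for continuous $x$, and $U=0$ elsewhere. Condition (2.2) holds because $\|y\|_\infty\le|y|_\gamma$. Whatever the drift,
$$\Delta_k\sim\frac2{\pi^2k\ln^2k}.$$

Our assumptions do not cover state-dependent diffusion coefficients or processes with jumps.

### 3.2 The constant in the risk bound

The bound of Cadre and Paris (2012, Theorem 2.1) is proportional to the square of
$$R_\tau(\mu)=\frac1\tau\big(1+\omega(\mu)+\ln\mathbb Ee^{\tau\|X\|}\big),\qquad\omega(\mu)=\ln^-\Delta_k.$$
In their proof, a multiple of $R_\tau(\mu)$ is the radius of a ball that confines the centers. When (3.1) holds, we get
$$\omega(\mu)=\ln k+b\ln\ln k-\ln\big(2\kappa(b/2)^b\big)+o(1).$$
The next result shows that, for the best $\tau$, their quantity is the true radius up to an additive constant. It uses only the logarithmic order of the gap, and follows the approach of Pagès and Sagna (2012) in $\mathbb R^d$.

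**Corollary 3.1.** *If $\mu=\gamma$ satisfies* (2.1), *then*
$$\max_{i\le k}\|c_i\|=\sqrt{2\lambda_1\ln k}+o(1)\qquad\text{and}\qquad\inf_{\tau>0}R_\tau(\mu)=\sqrt{2\lambda_1\ln k}+O(1).$$

## 4 Proofs

### 4.1 Proof of Theorem 2.1

All limits are taken as $k\to\infty$, and "with high probability" means with probability tending to one. The positive constants $K$ and $a$ do not depend on $k$ and need not be the same at each occurrence.

By (2.2) and Gaussian concentration, $e^{|U|}$ has moments of all orders under $\gamma$ (Bogachev, 1998, Section 4.5). So for every Borel set $\mathcal B$,
$$\mu(\mathcal B)\le K\gamma(\mathcal B)^{1/2}\qquad\text{and}\qquad\gamma(\mathcal B)\le K\mu(\mathcal B)^{1/2}. \tag{4.1}$$
Convergence in probability is thus the same under $\mu$ and $\gamma$. By Hölder's inequality, a sequence bounded in $\mathbb L^2(\gamma)$ is bounded in $\mathbb L^{3/2}(\mu)$, hence uniformly integrable under $\mu$.

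The following a priori bounds are proved in the Appendix.

**Lemma 4.1.** *For large $k$:*

*(i) at least two centers have norm at most $5$, so that $\rho'(x)\le\|x\|+5$;*

*(ii) $\gamma(\rho^2>Km\theta)\le e^{-am}$;*

*(iii) $\rho^2/D$ and $M/\theta$ are bounded in $\mathbb L^2(\gamma)$.*

**Normalization.** Until the last step of this subsection, we divide the scalar product by $\theta_k$ and renormalize the basis. All squared distances and eigenvalues are divided by $\theta_k$, while the measures and $|.|_\gamma$ are unchanged. Thus
$$\theta=1,\qquad\lambda_m>1\ge\lambda_{m+1},\qquad k=\prod_{j\le m}\sqrt{\lambda_j},$$
and both $D$ and $S$ are of order $m$.

Let $P$ be the orthogonal projection onto $E=\mathrm{span}(e_1,\dots,e_m)$, and set
$$\Gamma x=\sum_{j\le m}\frac{x_j}{\lambda_j}e_j,\qquad A=P-\Gamma,\qquad N_c(x)=Pc-Ax.$$
Then $0\le\Gamma\le P$, $0\le A\le P$ and $\operatorname{tr}A=S$. For $c\in\mathscr H$, define
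$$\Lambda_c(x)=k\exp\Big(\frac{q(x)-\|x-c\|^2}2\Big),\qquad q(x)=\sum_{j\le m}\frac{x_j^2}{\lambda_j}+\sum_{j>m}x_j^2.$$
This is the change of measure used in converse theorems of rate-distortion theory (see Kostina and Verdú, 2012). Completing the square in each coordinate gives
$$\Lambda_c\gamma=\exp\Big(-\frac12\sum_{j>m}(1-\lambda_j)\langle c,e_j\rangle^2\Big)\nu_c\le\nu_c, \tag{4.2}$$
where $\nu_c$ is a probability measure under which $P(x-c)$ is standard Gaussian in $E$. Also, for $v\in E$,
$$\ln\Lambda_c(x+v)=\ln\Lambda_c(x)+\langle N_c(x),v\rangle-\tfrac12\langle Av,v\rangle. \tag{4.3}$$

Let $Y$ have law $\gamma$. The variable $q(Y)$ has mean $D$ and variance at most $2D$, so
$$q(Y)=D+o_{\mathbb P}(m). \tag{4.4}$$

**Lemma 4.2.** *One has $\rho^2/D\to1$ in $\mathbb L^1(\mu)$. In particular, $W_k^\star(\mu)\sim D$.*

PROOF. By (4.2) and Markov's inequality, $\sum_i\Lambda_{c_i}(Y)\le ke^{\sqrt m}$ with high probability. On this event, $\rho(Y)^2\ge q(Y)-2\sqrt m$. By (4.4), the bounded variable $(1-\rho^2/D)^+$ tends to zero in probability. It therefore suffices to prove that $W_k^\star(\mu)\le(1+o(1))D$.

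For $\mu=\gamma$ this is (2.5), so the lemma holds in that case. For general $\mu$, let $\rho_0$ be the distance to a set of $k$ centers that is optimal for $\gamma$. We have just shown that $\rho_0^2/D\to1$ in probability. By Lemma 4.1(iii) applied to $\gamma$, this sequence is uniformly integrable under $\mu$. Hence $W_k^\star(\mu)\le\int\rho_0^2\,\mathrm d\mu\sim D$. □

A *near selection* is a sequence of measurable choices $C=C_k(Y)\in\{c_1,\dots,c_k\}$ such that $\|Y-C\|^2=D+o_{\mathbb P}(m)$. By Lemma 4.2, the nearest center is one. By (4.4), every near selection satisfies
$$\ln\Lambda_C(Y)=\ln k+o_{\mathbb P}(m). \tag{4.5}$$

**Lemma 4.3.** *Let $C$ be a near selection, $Z=P(Y-C)$ and $N=N_C(Y)$. Then*
$$\|Z\|^2=m+o_{\mathbb P}(m),\qquad\|N\|^2=S+o_{\mathbb P}(m),\qquad\langle\Gamma Y,N\rangle=o_{\mathbb P}(m).$$

PROOF. Suppose that to each center $c$ is attached a set $\mathcal B_c$ with $\nu_c(\mathcal B_c)\le2e^{-am}$. By (4.2) and (4.5),
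$$\mathbb P(Y\in\mathcal B_C)\le\mathbb P\big(\Lambda_C(Y)<ke^{-am/2}\big)+\frac{e^{am/2}}k\sum_{i=1}^k\nu_{c_i}(\mathcal B_{c_i})\to0.$$
Write $z=P(x-c)$ and fix $\varepsilon>0$. By Chernoff bounds, this observation applies to each of the sets
$$\big\{|\|z\|^2-m|>\varepsilon m\big\},\quad\big\{|\langle\Gamma z,z\rangle-\operatorname{tr}\Gamma|>\varepsilon m\big\},\quad\big\{|\langle\Gamma c,z\rangle|>\varepsilon\sqrt m\,\|\Gamma c\|\big\}.$$
The first set gives the first claim.

By Chebyshev's inequality, $\|\Gamma Y\|^2=\operatorname{tr}\Gamma+o_{\mathbb P}(m)$. In particular, $\|\Gamma C\|\le\|\Gamma Y\|+\|Z\|=O_{\mathbb P}(\sqrt m)$. The other two sets then give
$$\langle\Gamma Y,Z\rangle=\langle\Gamma C,Z\rangle+\langle\Gamma Z,Z\rangle=\operatorname{tr}\Gamma+o_{\mathbb P}(m).$$
The remaining claims follow from $N=\Gamma Y-Z$ and $m-\operatorname{tr}\Gamma=S$. □

The next lemma is the main geometric step. It is a high-probability counterpart of Ozarow's (1980) converse for two descriptions of a Gaussian source, from which we borrow the idea of conditioning on a noisy version of the source.

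**Lemma 4.4.** *Let $C,C'$ be near selections, $N=N_C(Y)$ and $N'=N_{C'}(Y)$. Then the negative part of $\langle N,N'\rangle$ is $o_{\mathbb P}(m)$.*

PROOF. Fix $\varepsilon\in(0,1/2)$. Since $\lambda_m>1$, we can write $Y=Y'+\sqrt\varepsilon\,\xi$, where $\xi$ is standard Gaussian in $E$ and $Y'$ is Gaussian and independent of $\xi$. The vector $\zeta=\xi-\sqrt\varepsilon\,\Gamma Y$ is independent of $Y$, with covariance at most $P$. By Lemma 4.3,
$$\langle\xi,N\rangle=\sqrt\varepsilon\langle\Gamma Y,N\rangle+\langle\zeta,N\rangle=o_{\mathbb P}(m), \tag{4.6}$$
and the same holds for $N'$. Moreover, $\langle A\xi,\xi\rangle=S+o_{\mathbb P}(m)$. By (4.3) and (4.5), both $C$ and $C'$ belong with high probability to the list
$$\mathcal L=\big\{c_i:\ \ln\Lambda_{c_i}(Y')\ge\ln k-\varepsilon S/2-\varepsilon^2m\big\},$$
which depends on $Y'$ only.

We now bound the size of $\mathcal L$. The density $f$ of $Y'$ with respect to $\gamma$ satisfies
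$$\int f^2\,\mathrm d\gamma=\prod_{j\le m}(1-\varepsilon^2/\lambda_j^2)^{-1/2}\le e^{\varepsilon^2m}.$$
By (4.2), the set $\{\sum_i\Lambda_{c_i}>ke^{2\varepsilon^2m}\}$ has $\gamma$-measure at most $e^{-2\varepsilon^2m}$. By the Cauchy–Schwarz inequality, it contains $Y'$ with probability at most $e^{-\varepsilon^2m/2}$. Hence, with high probability,
$$\ln\#\mathcal L\le\varepsilon S/2+3\varepsilon^2m.$$

Condition on $Y'$ and take a union bound over the pairs $(c,c')\in\mathcal L^2$. With high probability, all the vectors $v=N_c(Y')+N_{c'}(Y')$ satisfy
$$\langle\xi,v\rangle\le\sqrt{2\varepsilon S+14\varepsilon^2m}\ \|v\|.$$
For the pair $(C,C')$ we have $v=N+N'+2\sqrt\varepsilon A\xi$. Thus $\langle\xi,v\rangle=2\sqrt\varepsilon S+o_{\mathbb P}(m)$ by (4.6), and with high probability
$$2S+o_{\mathbb P}(m)\le\sqrt{2S+14\varepsilon m}\,\big(\|N+N'\|+3\sqrt{\varepsilon m}\big).$$
Since $\varepsilon$ is arbitrary and $S/m$ has a positive limit, $\|N+N'\|^2\ge2S-o_{\mathbb P}(m)$. Both $\|N\|^2$ and $\|N'\|^2$ equal $S+o_{\mathbb P}(m)$, which completes the proof. □

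We use this to expand the cells. Define
$$G_i(x)=\frac12\max_{l\ne i}\big(\|x-c_i\|^2-\|x-c_l\|^2\big),\qquad T_i^tx=x-\frac tSN_{c_i}(x)\quad(t>0).$$
Then $V_i=\{G_i<0\}$, $M=-2G_i$ on $V_i$, and $\|x-c_i\|^2=\rho(x)^2+2G_i(x)^+$ for all $x$. The map $T_i^t$ is an affine bijection that changes only the first $m$ coordinates.

**Lemma 4.5.** *There are Borel sets $\Omega_i\subset V_i$ with $\sum_i\mu(\Omega_i)\to1$ such that, for each fixed $t>0$, uniformly in $i$, in $x\in\Omega_i$ and in Borel sets $\mathcal B\subset\Omega_i$:*

*(i) $\mu(T_i^t\mathcal B)=(e^t+o(1))\,\mu(\mathcal B)$;*

*(ii) $G_i(T_i^tx)\le\big(G_i(x)+t+o(1)\big)^+$;*

*(iii) $\|P(T_i^tx-c_i)\|^2=m+o(m)$.*

PROOF. For $x\in V_i$, write $N=N_{c_i}(x)$, and call a center $c$ *close* to $x$ if $\|x-c\|^2\le\rho(x)^2+\sqrt m$. The close center that minimizes $\langle N,N_c(x)\rangle$ defines a near selection. Let $\Omega_i$ be the set of $x\in V_i$ such that $\rho(x)^2\le2D$, the three numbers
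$$\big|\|P(x-c_i)\|^2-m\big|,\qquad\big|\|N\|^2-S\big|,\qquad|\langle\Gamma x,N\rangle|$$
are at most $\varepsilon_km$, and $\langle N,N_c(x)\rangle\ge-\varepsilon_km$ for every close center $c$. By Lemmas 4.2–4.4 and (4.1), $\sum_i\mu(\Omega_i)\to1$ if $\varepsilon_k\to0$ slowly enough. On $\Omega_i$,
$$|T_i^tx-x|_\gamma\le\|T_i^tx-x\|=O(m^{-1/2}), \tag{4.7}$$
which gives (iii).

A change of variables in $E$ gives $\mu(T_i^t\mathcal B)=\int_{\mathcal B}J\,\mathrm d\mu$, where
$$\ln J(x)=\ln\det\Big(\mathrm{Id}+\frac tSA\Big)+\frac tS\langle\Gamma x,N\rangle-\frac{t^2}{2S^2}\langle\Gamma N,N\rangle+U(T_i^tx)-U(x).$$
The first term is $t+O(1/m)$, because $\operatorname{tr}A=S$. The next two are $o(1)$ on $\Omega_i$, and so is the increment of $U$, by (2.2) and (4.7). This proves (i).

For (ii), let $c\ne c_i$ be a center and $u=\|x-c\|^2-\rho(x)^2$. Then $-u/2\le G_i(x)$, and
$$\frac12\big(\|T_i^tx-c_i\|^2-\|T_i^tx-c\|^2\big)=-\frac u2+\frac tS\langle N,c_i-c\rangle. \tag{4.8}$$
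If $u\le\sqrt m$, then
$$\langle N,c_i-c\rangle=\|N\|^2-\langle N,N_c(x)\rangle\le S+2\varepsilon_km,$$
so (4.8) is at most $G_i(x)+t+o(1)$. If $u>\sqrt m$, we use $\|c_i-c\|\le2\rho(x)+\sqrt u$. The last term of (4.8) is then $O(1+\sqrt{u/m})$, so (4.8) is negative for large $k$, uniformly in such $u$. □

PROOF OF THEOREM 2.1. *Deleting a center.* Fix $0<t<u$. For large $k$, Lemma 4.5(ii) shows that $T_i^t$ maps $\Omega_i\cap\{M>2u\}$ into $\{G_i\le0\}$, a set of measure $p_i$. By Lemma 4.5(i),
$$(e^t+o(1))\,\mu(\Omega_i\cap\{M>2u\})\le p_i.$$
Summing over $i$, and then letting $t\uparrow u$, we obtain
$$\limsup_k\mu(M>2u)\le e^{-u}\qquad(u>0). \tag{4.9}$$
By Lemma 4.1(iii), $M$ is uniformly integrable under $\mu$. We may therefore integrate (4.9) in $u$:
$$\sum_ir_i=\int M\,\mathrm d\mu\le2+o(1). \tag{4.10}$$

*Inserting a center.* Choose $i$ for which $\mu(\Omega_i)$ is largest, and call this value $\pi_k$. Then $k\pi_k\ge1-o(1)$. Fix $\sigma>0$, let $\eta$ be centered Gaussian with covariance $(\sigma^2/m)P$, and insert the point $y=c_i+\eta$. We have
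$$\rho(x)^2-\|x-y\|^2=2\big(Q_x-G_i(x)^+\big),\qquad Q_x=\langle\eta,x-c_i\rangle-\tfrac12\|\eta\|^2.$$
Averaging the gain over $\eta$ gives
$$I_k\ge2\int_0^\infty F_k(u)\,\mathrm du,\qquad F_k(u)=\int_{\{G_i\le u\}}\mathbb P(Q_x>u)\,\mu(\mathrm dx).$$

Let $Q$ be normal with mean $-\sigma^2/2$ and variance $\sigma^2$, and fix $0<t<u$. By Lemma 4.5, the set $T_i^t\Omega_i$ has measure $(e^t+o(1))\pi_k$ and lies in $\{G_i\le u\}$ for large $k$. Uniformly for $x$ in this set, the variance of $\langle\eta,x-c_i\rangle$ tends to $\sigma^2$. Since $\|\eta\|^2\to\sigma^2$ in probability, $\mathbb P(Q_x>u)\to\mathbb P(Q>u)$ uniformly there. Letting $t\uparrow u$,
$$\liminf_kF_k(u)/\pi_k\ge e^u\,\mathbb P(Q>u).$$
With $\Phi$ the standard normal distribution function, Fatou's lemma gives
$$\liminf_k\frac{I_k}{2\pi_k}\ge\int_0^\infty e^u\,\mathbb P(Q>u)\,\mathrm du=\mathbb E(e^Q-1)^+=2\Phi(\sigma/2)-1.$$
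(The stability of exponential profiles under random displacements, which lies behind this computation, is familiar from competing particle systems; see Ruzmaikina and Aizenman, 2005.) Letting $\sigma\to\infty$ yields $I_k\ge(2-o(1))\pi_k$.

*Conclusion.* We return to the original scalar product. With (2.6), the two steps read
$$k\Delta_k\le\sum_ir_i\le(2+o(1))\theta_k,\qquad\Delta_{k+1}\ge I_k\ge(2-o(1))\theta_k\pi_k. \tag{4.11}$$
Since $k\pi_k\ge1-o(1)$ and $\theta_{k+1}\sim\theta_k$, we get $\Delta_k\sim2\theta_k/k$. The second equivalence follows from (2.4) and Lemma 4.2. □

### 4.2 Proof of Theorem 2.2

Theorem 2.1 and (4.11) give
$$k\pi_k\to1,\qquad\sum_ir_i\sim k\Delta_k\sim2\theta_k,\qquad I_k\sim\Delta_{k+1}.$$
Since $r_i\ge\Delta_k$ for every $i$, this proves (ii). Next,
$$\frac12\sum_i\Big|p_i-\frac1k\Big|=\sum_i\Big(p_i-\frac1k\Big)^+\le\sum_i\mu(V_i\setminus\Omega_i)+(k\pi_k-1)^+\to0.$$
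Writing $W=W_k^\star(\mu)$ and using Lemma 4.2, we deduce
$$\sum_i\Big|w_i-\frac Wk\Big|\le\int|\rho^2-W|\,\mathrm d\mu+W\sum_i\Big|p_i-\frac1k\Big|=o(W).$$
This proves (i).

Finally, the variables $M(X)/(2\theta_k)$ are uniformly integrable and their means tend to one. Any subsequential limit law therefore has mean one. By (4.9), its tail is at most $e^{-u}$ for every $u>0$. These two facts force it to be exponential, which proves (iii). □

### 4.3 Proof of Corollary 3.1

By Theorem 2.1, both $\ln(1/\Delta_k)$ and $\ln(1/\Delta_{k+1})$ equal $\ln k+O(\ln\ln k)$. Let $c_i$ be a center of largest norm $R$. By the centroid condition and Jensen's inequality, $p_ie^{tR}\le e^{\lambda_1t^2/2}$ for all $t>0$. Hence $p_i\le e^{-R^2/(2\lambda_1)}$. Reassigning $V_i$ to another center of norm at most $5$ gives
$$\Delta_k\le(R+5)^2e^{-R^2/(2\lambda_1)},$$
so $R\le\sqrt{2\lambda_1\ln k}+o(1)$.

Conversely, fix $\delta>0$ and insert $y=(R+3\delta)e_1$. On the ball of radius $\delta$ around $y$ we have $\rho\ge2\delta$. By the Cameron–Martin formula and symmetry,
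$$\Delta_{k+1}\ge3\delta^2\,\gamma(\|x\|\le\delta)\,e^{-(R+3\delta)^2/(2\lambda_1)}.$$
Thus $R\ge\sqrt{2\lambda_1\ln k}-3\delta-o(1)$, and $\delta$ is arbitrary.

For the second claim, the bound $\|X\|\ge\langle X,e_1\rangle$ and Gaussian concentration give
$$\lambda_1\tau^2/2\le\ln\mathbb Ee^{\tau\|X\|}\le\tau\,\mathbb E\|X\|+\lambda_1\tau^2/2.$$
So $\inf_\tau R_\tau(\mu)$ differs from $\sqrt{2\lambda_1(1+\omega(\mu))}$ by at most $\mathbb E\|X\|$. □

## 5 Appendix

We use the original scalar product throughout, and $P_n$ is the projection onto $\mathrm{span}(e_1,\dots,e_n)$.

PROOF OF LEMMA 4.1(i). The unit balls around $3e_1$ and $-3e_1$ have positive $\mu$-measure, and $W_k^\star(\mu)\to0$. For large $k$, each of these two points therefore has a center within distance $2$. These two centers are distinct and have norm at most $5$. □

PROOF OF LEMMA 4.1(ii). Replacing two centers $c_i,c_l$ by the origin costs at most $p_i\|c_i\|^2+p_l\|c_l\|^2$, by the centroid condition. Since $\sum_ip_i\|c_i\|^2\le\mathbb E\|X\|^2$, choosing the two smallest terms gives
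$$\Delta_k\le2\,\mathbb E\|X\|^2/k. \tag{5.1}$$

Let $n=\lfloor\delta m\rfloor$ for a fixed $\delta\in(0,1)$. The ellipsoid $\mathcal E=\{y\in P_n\mathscr H:|y|_\gamma^2\le2n\}$ contains the $n$-dimensional centered ball of radius $r=\sqrt{2n\lambda_n}$. Let $\mathcal F$ be a maximal $r$-separated subset of $\mathcal E$. The open balls of radius $r/2$ around its points are disjoint and lie in $\frac32\mathcal E$. Comparing volumes and using (2.3),
$$\#\mathcal F\le3^n\prod_{j\le n}\sqrt{\lambda_j/\lambda_n}=\exp\big((\ln 3+b/2+o(1))n\big).$$
We fix $\delta$ so small that $\#\mathcal F\le\sqrt k$ for large $k$.

Again by (2.3),
$$\int\exp\Big(\frac{\|x-P_nx\|^2}{4\lambda_n}\Big)\gamma(\mathrm dx)\le\exp\Big(\sum_{j>n}\frac{\lambda_j}{2\lambda_n}\Big)=e^{O(n)}.$$
So, outside a set of $\gamma$-measure at most $e^{-am}$, we have both $\|x-P_nx\|^2\le Kn\lambda_n$ and, by the chi-square tail bound, $P_nx\in\mathcal E$. For such $x$,
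$$\operatorname{dist}(x,\mathcal F)^2\le Km\theta. \tag{5.2}$$

Summing the insertion gains over the points of $\mathcal F$, we get from (2.6) and (5.1)
$$\int\big(\rho(x)^2-\operatorname{dist}(x,\mathcal F)^2\big)^+\mu(\mathrm dx)\le\sqrt k\,\Delta_{k+1}=O(k^{-1/2}).$$
As $m\theta=k^{-o(1)}$, the set where $\rho(x)^2>\operatorname{dist}(x,\mathcal F)^2+m\theta$ has $\mu$-measure at most $k^{-1/3}$ for large $k$. By (4.1), its $\gamma$-measure is at most $e^{-am}$. Together with (5.2), this proves the claim. □

PROOF OF LEMMA 4.1(iii). By (2.4), $\theta$ is bounded below by a negative power of $m$. Parts (i) and (ii) therefore give
$$\int\rho^4\,\mathrm d\gamma\le K(m\theta)^2+O(e^{-am})=O(D^2).$$

For the margin, let $n=\lfloor\delta m\rfloor$ with a new $\delta\in(0,1)$, to be chosen below. Write $c=c(x)$ and $c'=c'(x)$ for the nearest and second nearest centers. The function
$$M\mathbf 1_{V_i}=\Big(\min_{l\ne i}\big(\|x-c_l\|^2-\|x-c_i\|^2\big)\Big)^+$$
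is Lipschitz on $\mathscr H$, with gradient $2(c-c')$ almost everywhere on $V_i$. Apply Gaussian integration by parts in $x_j$ to $M^2\mathbf 1_{V_i}\langle x-c_i,e_j\rangle$, and sum over $i\le k$ and $j\le n$. With
$$\Xi(x)=\sum_{j\le n}\frac{x_j\langle x-c,e_j\rangle}{\lambda_j},$$
we obtain
$$\int M^2(n-\Xi)\,\mathrm d\gamma=4\int M\,\langle c'-c,P_n(x-c)\rangle\,\mathrm d\gamma\le\int(8M\rho^2+2M^2)\,\mathrm d\gamma. \tag{5.3}$$
The inequality uses $\|c'-c\|\rho\le\rho^2+\rho\rho'\le2\rho^2+M/2$.

Let $K_0$ be the constant of part (ii), and let $\mathcal B$ be the set where $\rho^2\le K_0m\theta$ and $|P_nx|_\gamma^2\le2n$. Its complement has $\gamma$-measure at most $e^{-am}$. On $\mathcal B$, the Cauchy–Schwarz inequality gives
$$\Xi^2\le2nK_0m\theta/\lambda_n\sim2K_0\delta^{b-1}n^2.$$
Since $b>1$, we can fix $\delta$ so that $|\Xi|\le n/2$ on $\mathcal B$ for large $k$.

By part (i), all the terms in the integrands of (5.3) are at most $m^K(5+\|x\|)^6$ in absolute value. The complement of $\mathcal B$ thus contributes $O(e^{-am})$, and
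$$\Big(\frac n2-2\Big)\int M^2\,\mathrm d\gamma\le8K_0m\theta\Big(\int M^2\,\mathrm d\gamma\Big)^{1/2}+O(e^{-am}).$$
It follows that $\int M^2\,\mathrm d\gamma=O(\theta^2)$. □

## References

Birman, M.S. and Solomyak, M.Z. (1970). Asymptotic behavior of the spectrum of weakly polar integral operators, *Math. USSR Izv.*, pp. 1151–1168.

Bogachev, V.I. (1998). *Gaussian Measures*, American Mathematical Society, Providence.

Cadre, B. and Paris, Q. (2012). On Hölder fields clustering, *TEST*, pp. 301–316.

Delattre, S., Fort, J.-C. and Pagès, G. (2004). Local distortion and $\mu$-mass of the cells of one dimensional asymptotically optimal quantizers, *Comm. Statist. Theory Methods*, pp. 1087–1117.

Dereich, S. (2003). *High resolution coding of stochastic processes and small ball probabilities*, Ph.D. thesis, TU Berlin.

Dereich, S. (2008). The coding complexity of diffusion processes under $L^p[0,1]$-norm distortion, *Stochastic Process. Appl.*, pp. 938–951.

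Gersho, A. (1979). Asymptotically optimal block quantization, *IEEE Trans. Inform. Theory*, pp. 373–380.

Graf, S. and Luschgy, H. (2000). *Foundations of Quantization for Probability Distributions*, Lecture Notes in Mathematics 1730, Springer.

Graf, S., Luschgy, H. and Pagès, G. (2012). The local quantization behavior of absolutely continuous probabilities, *Ann. Probab.*, pp. 1795–1828.

Junglen, S. (2012). *Geometry of optimal codebooks and constructive quantization*, Ph.D. thesis, Universität Trier.

Kostina, V. and Verdú, S. (2012). Fixed-length lossy compression in the finite blocklength regime, *IEEE Trans. Inform. Theory*, pp. 3309–3338.

Luschgy, H. and Pagès, G. (2002). Functional quantization of Gaussian processes, *J. Funct. Anal.*, pp. 486–531.

Luschgy, H. and Pagès, G. (2004). Sharp asymptotics of the functional quantization problem for Gaussian processes, *Ann. Probab.*, pp. 1574–1599.

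Nazarov, A.I. and Nikitin, Ya.Yu. (2005). Logarithmic $L_2$-small ball asymptotics for some fractional Gaussian processes, *Theory Probab. Appl.*, pp. 645–658.

Ozarow, L. (1980). On a source-coding problem with two channels and three receivers, *Bell System Tech. J.*, pp. 1909–1921.

Pagès, G. and Sagna, A. (2012). Asymptotics of the maximal radius of an $L^r$-optimal sequence of quantizers, *Bernoulli*, pp. 360–389.

Ruzmaikina, A. and Aizenman, M. (2005). Characterization of invariant measures at the leading edge for competing particle systems, *Ann. Probab.*, pp. 82–113.
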